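\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Summary Causal Graphs of Delayed Diffusions with Hidden Common Causes: Identifiability and Minimax Rates under Slow, Incommensurate Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a summary causal graph can be recovered from time series that are recorded slowly, at different rates, and that share hidden causes. We consider stationary stochastic delay equations with smooth drifts, in which each observed series has its own independent Brownian noise and any number of hidden causes act through the drifts. We first show that only a direct effect can make the second derivative of the lagged characteristic function of two series jump. We deduce that, for lagged monotone effects and for additive effects whose instantaneous terms are nonlinear, the graph of direct effects is identifiable if and only if the sampling periods have pairwise irrational ratios. The periods may be arbitrarily long, cycles are allowed, and faithfulness is not assumed. Finally, under mixing and a smoothness condition of order $\alpha\in(0,1]$, a pairwise algorithm detects isolated lagged effects from a record of length $T$ at the rate $(\log T/T)^{\alpha/(2\alpha+5)}$ for almost all periods, and this rate is minimax. For two periods with a small greatest common divisor $g$, the detection limit remains of order $g^\alpha$ as $T$ grows.
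\end{abstract}

\section{Introduction}

The components of a monitored system are rarely measured together. Each sensor has its own sampling period, this period is often longer than the time an effect needs to travel, and much of the system is not measured at all. What one usually wants from such records is the following object.

\begin{Definition}[Summary causal graph]
The summary causal graph of the observed series $X^1,\dots,X^d$ has one vertex per series. For $p\ne q$, it contains $p\to q$ when the value of $X^p$ at some lag $\ell\ge0$ enters the mechanism of $X^q$.
\end{Definition}

Edges thus stand for direct effects, and a path through a hidden series is not an edge. Section~\ref{sec:model} makes the definition precise.

Assaad, Devijver and Gaussier \cite{ADG} proposed to learn this graph directly, from series with different sampling rates, by scanning a dependence measure over lags. Their algorithms rely on faithfulness and acyclicity. They use the lag of strongest dependence to orient an edge only when no spurious correlation is possible, which they identify as a main limitation. This raises a basic question: can the lagged dependence between slowly recorded series ever separate a direct effect from an unknown common cause?

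We show that it can, and that the difference between the sampling rates is what makes it possible. A common cause can move the maximum of the lagged dependence, but it contributes more smoothly than a direct effect. Two slow sensors with incommensurate periods eventually come arbitrarily close to every lag, so they can see this difference.

We work with stationary stochastic delay equations in which every observed series has its own Brownian noise and hidden causes act through the drifts. In this model, our contributions are as follows:
\begin{itemize}
\item We compute the jumps of the second derivative of the lagged characteristic function. They occur only at the lags of direct effects (Theorem~\ref{th:jump}).
\item For lagged monotone effects, and for additive effects with nonlinear instantaneous terms, the graph is identifiable if and only if all ratios of periods are irrational. With rationally independent rates, arbitrary interactions between observed causes are also covered, provided each acts at one positive lag and hidden causes enter additively (Theorem~\ref{th:id}).
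\item Under mixing and smoothness conditions, a pairwise algorithm has a finite-sample guarantee for lagged effects that does not depend on the number of hidden series (Theorem~\ref{th:upper}).
\item For isolated lagged effects, this algorithm attains the minimax detection rate, including the logarithm, for almost all periods (Theorems~\ref{th:lower} and~\ref{th:minimax}).
\end{itemize}

Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:measure} presents the model and the jump formula. Section~\ref{sec:cd} treats identification and estimation, Section~\ref{sec:opt} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:rw}

Most identification results for slow or mixed sampling concern linear models. Anderson et al.\ \cite{And} prove generic identifiability of vector autoregressions when some series is observed at every step. Gong et al.\ \cite{Gong} and Tank et al.\ \cite{Tank} treat first-order non-Gaussian models, and the latter already exploit samples of two series that fall one step apart. Liu et al.\ \cite{Liu} study first-order nonparametric models at a common rate through proxy variables. In these works, every series is recorded at least occasionally. Reiter \cite{Rei} identifies linear effects from temporally incomplete records, given the graph and suitable instrumental processes.

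When whole series are hidden, constraint-based methods return an ancestral graph or an equivalence class under faithfulness, in discrete time \cite{ADG,EH,GR} and in continuous time \cite{MH,Man}. Geiger et al.\ \cite{Gei} identify direct effects in linear non-Gaussian models with a limited number of hidden components.

The closest ideas come from physics, where links are read from the short-time correlations created by fast noise \cite{CT}, even between a few measured nodes \cite{Tyl}. In particular, the idea that a delayed link appears as a discontinuity in differentiated correlations is found in Zhang et al.\ \cite{Zha}. These methods require densely sampled trajectories, and Theorem~\ref{th:jump} is a rigorous nonparametric form of their principle. That suitable sampling times reveal correlations at lags much finer than the average sampling period is classical in signal processing \cite{SS,VP}. To our knowledge, the resulting characterization of identifiability under hidden confounding and the matching upper and lower bounds are new.

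\section{Direct Effects and Lagged Dependence}\label{sec:measure}

\subsection{Model}\label{sec:model}

Let $V$ be a finite set of series, of which $O=\{1,\dots,d\}$, $d\ge2$, are observed. Let $\gamma\ge1$ bound the lags. For $v\in V$ and $t\in\mathbb R$, we assume
\begin{equation}\label{eq:model}
dX^v_t=B^v_t\,dt+\sigma_v\,dW^v_t,\qquad
B^v_t=F_v\big((X^w_{t-\ell})_{(w,\ell)\in P_v},\,U_t\big),
\end{equation}
where $P_v\subset V\times[0,\gamma]$ is finite and the following conditions hold.
\begin{itemize}
\item $W$ is a standard multivariate Brownian motion for a filtration $(\mathcal F_t)$. We have $\sigma_v>0$ for $v\in O$ and $\sigma_v\ge0$ otherwise.
\item $U$ is a hidden measurable process with values in any Polish space. It is exogenous: its whole path is $\mathcal F_t$-measurable for every $t$.
\item $F_v$ is measurable, and is $C^2$ in its $X$-arguments with uniformly bounded first and second derivatives.
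\item $X$ is continuous and adapted, $(X,U)$ is stationary, and $\E(B^v_0)^2<\infty$.
\end{itemize}
Hidden series may be confounders, mediators or parts of feedback loops. No regularity in time is required of $U$.

Let $G^v_{w,\ell}(t)$ be the derivative of $F_v$ in the argument $(w,\ell)$, evaluated as in \eqref{eq:model}, and let it be zero if $(w,\ell)\notin P_v$. For distinct $p,q\in O$, we call $\ell$ a \emph{direct lag} from $p$ to $q$ if $G^q_{p,\ell}(0)$ is not almost surely zero. The summary causal graph contains $p\to q$ exactly when such a lag exists.

Series $p$ is recorded on a known deterministic set of times $\mathcal T_p$. A \emph{recorded lag} from $p$ to $q$ is a difference $t-s$ with $s\in\mathcal T_p$ and $t\in\mathcal T_q$, counted with multiplicity. Sampling is \emph{periodic} if $\mathcal T_p=o_p+\Delta_p\mathbb N$.

\begin{Example}\label{ex}
Consider
\begin{equation}\label{eq:lin}
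dX^1_t=(-X^1_t+U^1_t)\,dt+dW^1_t,\qquad
dX^2_t=(-X^2_t+\theta X^1_{t-\ell}+U^2_t)\,dt+dW^2_t .
\end{equation}
The Brownian motions contribute $\theta k_0(h-\ell)$ to $\mathrm{Cov}(X^1_0,X^2_h)$, where $k_0(x)=\frac14e^{-|x|}+\frac12x_+e^{-x}$. The second derivative of this term jumps by $-\theta$ at $h=\ell$. The contribution of $U$ is the cross-covariance of two mean-square differentiable processes, so it is $C^2$. If $U^1_t=U^2_{t-1}$ is an Ornstein--Uhlenbeck process and $\theta\neq0$ is small, the covariance is largest near $h=-1$, which suggests the wrong direction. The jump remains at $\ell$.
\end{Example}

\subsection{The Jump Formula}

\begin{Definition}[Lagged characteristic function and strength]
For distinct $p,q\in O$, define the following functions of $(\xi,\zeta)\in\mathbb R^2$:
\[
\varphi_{pq}(h)=\E\, e^{i\xi X^p_0+i\zeta X^q_h},\qquad
J_{pq}(\ell)=\sigma_p^2\,\xi\zeta\;\E\big[e^{i\xi X^p_0+i\zeta X^q_\ell}\,G^q_{p,\ell}(\ell)\big].
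\]
Let $\|\cdot\|$ be the norm of $L^2(\mu)$, with $\mu$ the standard Gaussian measure on $\mathbb R^2$. The \emph{strength} of the lag $\ell$ is $\|J_{pq}(\ell)\|$.
\end{Definition}

By uniqueness of Fourier transforms, the strength is zero if and only if $\E[G^q_{p,\ell}(\ell)\mid X^p_0,X^q_\ell]=0$ almost surely.

We first describe how the noise of a fixed series $p\in O$ propagates. Let $D_s$ be the Malliavin derivative with respect to $W^p$. Set $Y^v(s,t)=0$ for $t\le s$ and, for $t>s$,
\begin{equation}\label{eq:Y}
Y^v(s,t)=\int_s^t\sum_{(w,\ell)\in P_v}G^v_{w,\ell}(u)\,\big(\one_{\{w=p,\ u-\ell\ge s\}}+Y^w(s,u-\ell)\big)\,du .
\end{equation}
Let $K$ bound $\sigma_p$ and, for every $v$, the sum of the supremum norms of all first and second partial derivatives of $F_v$ in its $X$-arguments.

\begin{Property}\label{pr:resp}
We have $D_sX^v_t=\sigma_p(\one_{\{v=p,\,t\ge s\}}+Y^v(s,t))$. When all time arguments lie in an interval of length $\Gamma$, the quantities $|Y^v(s,t)|$ and $|D_uY^v(s,t)|$, and the Lipschitz constant of $Y^v$ in $(s,t)$, are bounded by a number depending only on $K$ and $\Gamma$.
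\end{Property}

\begin{proof}
Condition on $\mathcal F_{s_0}$, with $s_0$ earlier than the times considered. Then \eqref{eq:model} is a deterministic delay equation driven by the increments of $W$ after $s_0$. By Gronwall's lemma, its solution is unique and depends on the driving path in a Lipschitz and twice G\^ateaux differentiable way. Differentiating the equation gives the formula for $D_sX$.

Gronwall's lemma, applied to the running maximum of $\max_v|Y^v|$, bounds $Y$, and \eqref{eq:Y} then gives the Lipschitz bound in $t$. For $s<s'$, the difference $Y(s,\cdot)-Y(s',\cdot)$ solves the same linear equation with a source term of size at most $K(s'-s)$. The derivative $D_uY(s,\cdot)$ solves it with a source term in which $G$ is replaced by $D_uG$, and $\sum_{w,\ell}|D_uG^v_{w,\ell}|\le K\sup|D_uX|$. Gronwall's lemma bounds both.
\end{proof}

Fix $q\ne p$ in $O$ and put $\Phi_s=e^{i\xi X^p_s}$, $\Psi_t=e^{i\zeta X^q_t}$. By It\^o's formula, $d\Phi=a\,ds+i\xi\sigma_p\Phi\,dW^p$ and $d\Psi=b\,dt+i\zeta\sigma_q\Psi\,dW^q$, where
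\[
a_s=(i\xi B^p_s-\tfrac12\sigma_p^2\xi^2)\Phi_s,\qquad b_t=(i\zeta B^q_t-\tfrac12\sigma_q^2\zeta^2)\Psi_t .
\]
Gaussian integration by parts \cite[Section 1.3]{Nua}, applied given $\mathcal F_{s_0}$, yields for $s<s'$
\begin{equation}\label{eq:ibp}
\E[(\Phi_{s'}-\Phi_s)Z]=\int_s^{s'}\big(\E[a_uZ]+i\xi\sigma_p\E[\Phi_uD_uZ]\big)\,du
\end{equation}
whenever $Z$ and $DZ$ are square integrable. Property~\ref{pr:resp} ensures this for every $Z$ used below.

The next theorem allows further series in the expectation. They will serve to reveal effects that act only through interactions.

\begin{Theorem}\label{th:jump}
Let $R\subset O\setminus\{p,q\}$, let $\chi=\exp(i\sum_{r\in R}\xi_rX^r_{\tau_r})$ for fixed times $\tau_r$, and let $\varphi(s,t)=\E[\chi\Phi_s\Psi_t]$. On the region where $t$ exceeds $s$ and all $\tau_r$, the distribution $-\partial_s\partial_t\varphi$ is a function. It is continuous off the lines $t-s=\ell$, where $\ell$ is a direct lag from $p$ to $q$. As $t-s$ increases through $\ell>0$, it jumps by
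\begin{equation}\label{eq:jump}
\sigma_p^2\,\xi\zeta\;\E\big[\chi\,\Phi_{t-\ell}\Psi_t\,G^q_{p,\ell}(t)\big].
\end{equation}
In particular, $\varphi_{pq}''(\ell+)-\varphi_{pq}''(\ell-)=J_{pq}(\ell)$ for every $\ell>0$. At $\ell=0$, this difference equals $J_{pq}(0)(\xi,\zeta)-J_{qp}(0)(\zeta,\xi)$.
\end{Theorem}

\begin{proof}
The increment of $\varphi$ over a rectangle $[s,s']\times[t,t']$ in the region is $\E[\chi(\Phi_{s'}-\Phi_s)(\Psi_{t'}-\Psi_t)]$. The first two factors are $\mathcal F_t$-measurable, so the last may be replaced by $\int_t^{t'}b_u\,du$. Then \eqref{eq:ibp} gives
\[
\partial_s\partial_t\varphi=\E[\chi a_sb_t]+i\xi\sigma_p\E[\Phi_sD_s(\chi b_t)].
\]
By Property~\ref{pr:resp}, $D_s\chi=i\sigma_p\chi\sum_r\xi_rY^r(s,\tau_r)$ and
\begin{align*}
D_sb_t&=i\zeta\sigma_p\Big(Q(s,t)+\Psi_t\sum_\ell\one_{\{t-s\ge\ell\}}G^q_{p,\ell}(t)\Big),\\
Q(s,t)&:=b_tY^q(s,t)+\Psi_t\sum_{(w,\ell)\in P_q}G^q_{w,\ell}(t)\,Y^w(s,t-\ell).
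\end{align*}
Therefore
\begin{align}\label{eq:mixed}
-\partial_s\partial_t\varphi={}&-\E[\chi a_sb_t]+\sigma_p^2\xi\sum_{r\in R}\xi_r\E[\chi\Phi_sb_tY^r(s,\tau_r)]+\sigma_p^2\xi\zeta\,\E[\chi\Phi_sQ(s,t)]\nonumber\\
&+\sigma_p^2\xi\zeta\sum_\ell\one_{\{t-s\ge\ell\}}\E[\chi\Phi_s\Psi_tG^q_{p,\ell}(t)].
\end{align}
Any measurable stationary process $Z$ with finite variance is continuous in $L^2$, because $\E|Z_u-Z_0|^2=\E\int_0^1|Z_{t+u}-Z_t|^2dt\to0$ as $u\to0$. This applies to $a$, $b$ and each $G$. The factors $\chi,\Phi,\Psi,G,Y$ are locally bounded by constants, and $\Phi,\Psi,Y$ are continuous. Hence every expectation in \eqref{eq:mixed} is continuous in $(s,t)$. Only the indicators jump, which proves \eqref{eq:jump}.

For $R=\emptyset$, the left side of \eqref{eq:mixed} is $\varphi''_{pq}(t-s)$. Since $Q(s,s)=0$, we get $\varphi''_{pq}(0+)=-\E[a_0b_0]+J_{pq}(0)$. Exchanging $p$ and $q$ gives $\varphi''_{pq}(0-)=-\E[a_0b_0]+J_{qp}(0)(\zeta,\xi)$.
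\end{proof}

\subsection{Smoothness of the Spurious Part}

Estimation requires a quantitative version of Theorem~\ref{th:jump}.

\begin{Definition}
For $\alpha\in(0,1]$, the class $\mathcal M(\alpha,K)$ consists of the models \eqref{eq:model} such that:
\begin{enumerate}
\item $K$ bounds the $\sigma_p$, $p\in O$, and the sums of derivatives of every $F_v$, as above;
\item $\|B^p_0\|_{L^4}\le K$ and $\|B^p_u-B^p_0\|_{L^2}\le Ku^{\alpha/2}$ for $p\in O$ and $0\le u\le1$;
\item each observed pair $(X^p,X^q)$ is $\beta$-mixing, with $\beta(u)\le Ke^{-u/K}$.
\end{enumerate}
\end{Definition}

The value $\alpha=1$ corresponds to hidden causes that are themselves diffusions, and smaller values allow rougher ones. From now on, $c$ and $C$ denote positive constants that depend only on $\alpha,K,\gamma$. Likewise, $\Pi$ denotes a polynomial in $|\xi|,|\zeta|$ that depends only on these parameters. All three may change from line to line.

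\begin{Property}\label{pr:cubic}
Take a model in $\mathcal M(\alpha,K)$ and an interval $I\subset[0,\gamma+1]$ of length $|I|\le1$. For each $(\xi,\zeta)$, there is a polynomial $\pi$ of degree at most three such that
\[
\Big|\varphi_{pq}(h)-\pi(h)-\tfrac12\sum_\ell J_{pq}(\ell)\,(h-\ell)_+^2\Big|\le\Pi\,|I|^{2+\alpha}\qquad(h\in I).
\]
\end{Property}

\begin{proof}
By \eqref{eq:mixed}, for $h>0$,
\[
\varphi''_{pq}(h)=-N(h)+\sigma_p^2\xi\zeta\Big(\bar Q(h)+\sum_\ell\one_{\{h\ge\ell\}}\bar G_\ell(h)\Big),
\]
where $N(h)=\E[a_0b_h]$, $\bar Q(t-s)=\E[\Phi_sQ(s,t)]$ and $\bar G_\ell(t-s)=\E[\Phi_s\Psi_tG^q_{p,\ell}(t)]$.

Let $s<s'\le t\le s+\gamma+1$. Then
\[
\bar Q(t-s')-\bar Q(t-s)=\E[\Phi_s(Q(s',t)-Q(s,t))]+\E[(\Phi_{s'}-\Phi_s)Q(s',t)].
\]
Property~\ref{pr:resp} bounds the first term by $\Pi\cdot(s'-s)$. It also gives $|Q|+|D_uQ|\le\Pi\cdot(1+|B^q_t|)$, so \eqref{eq:ibp} bounds the second term in the same way. Applying \eqref{eq:ibp} to $Z=\Psi_tG^q_{p,\ell}(t)$ shows that the $\bar G_\ell$ are Lipschitz, with constants whose sum is at most $\Pi$. Since $J_{pq}(\ell)=\sigma_p^2\xi\zeta\bar G_\ell(\ell)$, the function $\varphi_{pq}''+N-\sum_\ell J_{pq}(\ell)\one_{\{h\ge\ell\}}$ is $\Pi$-Lipschitz.

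Condition 2 gives $\|X^p_u-X^p_0\|_{L^4}\le Cu^{1/2}$ for $u\le1$. Hence $\|a_u-a_0\|_{L^2}\le\Pi u^{\alpha/2}$, and similarly for $b$. By stationarity,
\[
|N(h+u)-2N(h)+N(h-u)|=\big|\E[(a_u-a_0)(b_{h+u}-b_h)]\big|\le\Pi u^\alpha .
\]
Let $\tilde N$ be $N$ minus its affine interpolant at the endpoints of $I$. Take $h$ maximizing $|\tilde N|$ on the closure of $I$, and let $u$ be its distance to the nearest endpoint. The last display gives $2|\tilde N(h)|\le|\tilde N(h)|+\Pi|I|^\alpha$.

Thus $\varphi_{pq}''-\sum_\ell J_{pq}(\ell)\one_{\{h\ge\ell\}}$ is within $\Pi|I|^\alpha$ of an affine function on $I$. Integrating twice proves the claim.
\end{proof}

\section{Causal Discovery with Different Sampling Rates}\label{sec:cd}

\subsection{Identifiability}

By Theorem~\ref{th:jump}, a jump at a positive lag always certifies an edge. We now give three families of models in which every edge is revealed. Below, $H^q_t$ is any term of the form allowed in \eqref{eq:model} that involves only $X^q$, the hidden series and $U$.

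\begin{itemize}
\item[(M)] \emph{Lagged monotone effects.} All direct lags are positive. For distinct $p,q\in O$, each $G^q_{p,\ell}(0)$ is almost surely nonnegative or almost surely nonpositive. Hidden causes may modulate the effects.
\item[(A)] \emph{Additive effects.} For $q\in O$, $B^q_t=\sum_{p\in O\setminus\{q\}}\sum_\ell f^q_{p,\ell}(X^p_{t-\ell})+H^q_t$, and each instantaneous term $f^q_{p,0}$ is either constant or not affine.
\item[(S)] \emph{Single lags with arbitrary interactions.} For $q\in O$, $B^q_t=f_q\big(X^q_t,(X^p_{t-\ell_{pq}})_{p\in O\setminus\{q\}}\big)+H^q_t$, with all $\ell_{pq}>0$.
\end{itemize}

The graph is \emph{identifiable} over a class if any two models of the class whose records have the same law have the same graph. The lags, the mechanisms and the hidden part are all unknown.

\begin{Theorem}\label{th:id}
Let sampling be periodic, with arbitrary offsets and periods.
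\begin{enumerate}
\item The summary causal graph is identifiable over the union of (M) and (A) if and only if $\Delta_p/\Delta_q$ is irrational for all $p\ne q$. In that case, the direct lags are identifiable too. In (A), so are the functions $\sigma_p^2(f^q_{p,\ell})'$ for $\ell>0$.
\item If $1/\Delta_1,\dots,1/\Delta_d$ are linearly independent over $\mathbb Q$, the graph is identifiable over the union of (M), (A) and (S).
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $O'\subset O$ have rationally independent rates, and fix real times $(t_r)_{r\in O'}$. By Kronecker's theorem, there are shifts $u_j\to\infty$ such that the distance from $t_r+u_j$ to $\mathcal T_r$ tends to zero for every $r\in O'$. By stationarity and continuity of paths, the law of the record therefore determines the law of $(X^r_{t_r})_{r\in O'}$.

Suppose that all ratios are irrational. Then every $\varphi_{pq}$ is determined on $\mathbb R$. By Theorem~\ref{th:jump} and Fourier uniqueness, so is
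\[
\sigma_p^2\,\E[G^q_{p,\ell}(\ell)\mid X^p_0,X^q_\ell]\qquad(\ell>0).
\]
In (M), this variable vanishes only if $G^q_{p,\ell}(\ell)$ does, because the latter has constant sign. In (A), it equals $\sigma_p^2(f^q_{p,\ell})'(X^p_0)$. In both cases, it is nonzero exactly at the positive direct lags.

To treat lag zero, note that $(X^p_0,X^q_0)$ has full support in $\mathbb R^2$. Indeed, given $\mathcal F_{-1}$, prescribe any continuous continuation of the observed paths on $[-1,0]$. Solve the hidden equations with zero noise, and read from \eqref{eq:model} the paths $W^v$, $v\in O$, that produce this continuation. The claim follows because Wiener measure has full support and the solution is continuous in $W$. In particular, the functions $\sigma_p^2(f^q_{p,\ell})'$ above are determined on all of $\mathbb R$.

The jump at zero determines the conditional expectation of $\sigma_p^2G^q_{p,0}(0)-\sigma_q^2G^p_{q,0}(0)$ given $(X^p_0,X^q_0)=(x,y)$. In (M) and (S), it is zero. In (A), its unique continuous version is
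\[
\sigma_p^2(f^q_{p,0})'(x)-\sigma_q^2(f^p_{q,0})'(y).
\]
In all three families, zero is thus a direct lag from $p$ to $q$ exactly when this function depends on $x$. This proves sufficiency in part 1.

Under the hypothesis of part 2, the jumps \eqref{eq:jump} are determined for all $R$, $\tau_r$ and frequencies. They vanish unless $\ell$ is a direct lag. In (S), take $\ell=\ell_{pq}$, $R=O\setminus\{p,q\}$ and $\tau_r=t-\ell_{rq}$. Then $G^q_{p,\ell}(t)$ is a function of the variables that appear in $\chi\Phi_{t-\ell}\Psi_t$. If \eqref{eq:jump} vanishes at all frequencies, this function is almost surely zero. Hence, in all three families, $\ell>0$ is a direct lag exactly when some jump \eqref{eq:jump} is nonzero. This proves part 2.

Finally, if $\Delta_p/\Delta_q$ is rational, the recorded lags from $p$ to $q$ lie in a translate of a lattice. They miss a neighborhood of some $\ell\in[\frac12,1]$. Part 1 of Theorem~\ref{th:lower} below then gives two models, both in (M) and in (A), with different graphs and identically distributed records.
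\end{proof}

\subsection{Estimation}

We now allow arbitrary finite schedules and look for positive direct lags. The time unit is chosen so that consecutive records of each series are at least $1$ apart. Fix $\delta\in(0,\frac1{20}]$. Let $n\ge1$ be such that, for every ordered pair of observed series, each bin $[k\delta,(k+1)\delta)\subset[0,\gamma+1]$, $k\in\mathbb N$, contains at least $n$ recorded lags.

For $h\in\delta\mathbb N\cap[0,\gamma]$ and $k\in\mathcal K=\{0,2,4,6,9\}$, select $n$ distinct pairs $(s_{jk},t_{jk})\in\mathcal T_p\times\mathcal T_q$ whose lags $x_{jk}=t_{jk}-s_{jk}$ lie in $[h+k\delta,h+(k+1)\delta)$. The selection uses the timestamps only. With $\mathsf e(x,y)=e^{i\xi x+i\zeta y}\in L^2(\mu)$, define
\begin{equation}\label{eq:Z}
Z_{pq}(h)=\frac{\delta^2}{n}\sum_{j=1}^n\sum_{k\in\mathcal K}\frac{\mathsf e(X^p_{s_{jk}},X^q_{t_{jk}})}{\prod_{k'\in\mathcal K\setminus\{k\}}(x_{jk}-x_{jk'})}.
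\end{equation}
The inner sum uses the weights of a fourth divided difference, which annihilate cubic polynomials in the lag.

\begin{algorithm}[h]
\caption{Pairwise discovery of lagged direct effects.}\label{algo}
\begin{algorithmic}
\REQUIRE the records, $\gamma$, $\delta$, $n$, and a threshold $\lambda$
\FOR{each ordered pair $p\ne q$ and each $h\in\delta\mathbb N\cap[0,\gamma]$}
\IF{$\|Z_{pq}(h)\|>\lambda$}
\STATE report $p\to q$ with the lag window $(h,h+10\delta)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\langle\mathsf e(x,y),\mathsf e(x',y')\rangle=e^{-((x-x')^2+(y-y')^2)/2}$, Algorithm~\ref{algo} needs $O(d^2\gamma n^2/\delta)$ evaluations of a Gaussian kernel. It does not search over conditioning sets.

We call a direct lag $\ell$ from $p$ to $q$ \emph{$u$-isolated} if $\ell\ge u$ and no other direct lag from $p$ to $q$ lies in $(\ell-u,\ell+u)$.

\begin{Theorem}\label{th:upper}
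There is a constant $C_1$, depending only on $\alpha,K,\gamma$, with the following property. Let $\eta\in(0,1)$ and $L=\log(dn/(\delta\eta))$, suppose that $n\ge L^3$, and set
\[
\lambda=C_1\big(\delta^\alpha+\delta^{-2}\sqrt{L/n}\big).
\]
Under every model in $\mathcal M(\alpha,K)$, with probability at least $1-\eta$:
\begin{enumerate}
\item every reported edge is a true edge, and its window contains a direct lag;
\item every $10\delta$-isolated direct lag of strength greater than $4\cdot10^4\lambda$ lies in a window reported for its edge.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Mean.} Lags taken from different bins differ by more than $\delta$. Each weight in \eqref{eq:Z} therefore has modulus at most $\bar w=\delta^{-2}/n$. Apply Property~\ref{pr:cubic} on $I=[h,h+10\delta]$, and note that $\Pi\in L^2(\mu)$. For $\ell$ outside the interior of $I$, the function $(x-\ell)_+^2$ is a polynomial of degree at most two on $I$. Hence $\|\E Z_{pq}(h)\|\le C\delta^\alpha$ when the window contains no direct lag.

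Let $\ell$ be a $10\delta$-isolated direct lag, and choose $h$ with $\ell\in[h+7\delta,h+8\delta)$. Among the five lags with a given index $j$, only $x_{j9}$ exceeds $\ell$, and it does so by at least $\delta$. The divided difference of $(x-\ell)_+^2$ is thus at least $\delta^2/(10\delta)^4$. It follows that
\[
\|\E Z_{pq}(h)\|\ge\|J_{pq}(\ell)\|/(2\cdot10^4)-C\delta^\alpha .
\]

\emph{Fluctuations.} We use two standard results. First, $m$ variables that depend on the pair $(X^p,X^q)$ over time intervals separated by gaps of at least $u$ have a joint law within $m\beta(u)$ in total variation of the product of their laws \cite{Yu}. Second, for independent centered vectors $Z_j$ in a Hilbert space with $\|Z_j\|\le b_0$ and $\sum_j\E\|Z_j\|^2\le v_0$, one has \cite[Theorem 3.4]{Pin}
\[
\mathbb P\Big(\big\|\textstyle\sum_jZ_j\big\|\ge x\Big)\le2\exp\big(-x^2/(2v_0+2b_0x/3)\big).
\]

Because $10\delta<1$, the $5n$ times $s_{jk}$ are distinct, hence at least $1$ apart. Center the terms of \eqref{eq:Z} and group them according to $s_{jk}$ into consecutive time blocks of length $\gamma+1+C'L$, for a constant $C'$. Each block sum has norm at most $C\bar wL$.

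Two centered terms with initial times $s,s'$ have an expected inner product of modulus at most $C\bar w^2e^{-|s-s'|/K}$, by mixing. The second moments of the block sums therefore add up to at most $Cn\bar w^2$.

Blocks of the same parity depend on time intervals separated by at least $C'L$, and at most $5n$ blocks are nonempty. Apply the two results to each parity. If $C'$ and then $C$ are large enough,
\[
\|Z_{pq}(h)-\E Z_{pq}(h)\|\le C\bar w(\sqrt{nL}+L^2)\le 2C\delta^{-2}\sqrt{L/n}
\]
outside an event of probability $\eta/(d^2(\gamma/\delta+1))$. The last inequality uses $n\ge L^3$. Take a union bound over $(p,q,h)$, and choose $C_1$ so that $\lambda$ exceeds the sum of this bound and $C\delta^\alpha$. Both claims follow.
\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{Hiding an Edge}

We now construct a confounder that cancels all dependence created by an edge, except on a short interval of lags.

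\begin{Theorem}\label{th:lower}
For each $\alpha\in(0,1]$ there is $K_0$ such that the following holds for $K\ge K_0$ and $\delta\in(0,\frac1{20}]$. The class $\mathcal M(\alpha,K)$ contains linear Gaussian models $\mathbb P_0$ and $\mathbb P_\ell$, $\ell\in[\frac12,1]$. The graph of $\mathbb P_0$ is empty. The only edge of $\mathbb P_\ell$ is $1\to2$, with the single direct lag $\ell$, of strength at least $c\delta^\alpha$. Moreover:
\begin{enumerate}
\item For any schedules with no recorded lag from $1$ to $2$ in $(\ell-\delta,\ell+\delta)$, the record has the same law under $\mathbb P_0$ and $\mathbb P_\ell$.
\item Suppose that consecutive records of each series are at least $1$ apart. Let $\ell_1,\dots,\ell_M\in[\frac12,1]$ be such that the intervals $(\ell_j-\delta,\ell_j+\delta)$ are disjoint and each contains at most $n$ recorded lags from $1$ to $2$. Then every procedure satisfies
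\[
\mathbb P_0(\text{reports }1\to2)+\max_j\mathbb P_{\ell_j}(\text{misses }1\to2)\ge1-\tfrac12\sqrt{\exp(Cn\delta^{4+2\alpha})/M}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $\hat f(\omega)=\int f(h)e^{-i\omega h}dh$ and $z=1+i\omega$. Constants in this proof depend only on $\alpha$. We use the system \eqref{eq:lin}. Any further observed series are independent copies of $X^1$.

Put $\vartheta=\theta e^{-i\omega\ell}$ and $A=\left(\begin{smallmatrix}z&0\\-\vartheta&z\end{smallmatrix}\right)$. Let $U$ be centered Gaussian, and let $S$ and $S_U$ be the Fourier transforms of $\E[X_hX_0^\top]$ and $\E[U_hU_0^\top]$. The stationary solution satisfies
\begin{equation}\label{eq:spec}
S_U=ASA^*-I .
\end{equation}
We choose $S$ first, and then check that \eqref{eq:spec} is an integrable, nonnegative definite spectral density.

\emph{Autocovariance.} Let $k$ be a nonzero, nonnegative, even, smooth function supported in $[-\frac12,\frac12]$, and set
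\[
m(h)=e^{-|h|^\alpha}(k*k)(h)-\nu\,(k*k)''(h).
\]
Since $\int(k*k)''e^h\,dh=\int(k*k)e^h\,dh>0$, we can choose $\nu>0$ such that $\int m(h)e^h\,dh=-1$. The transform of $e^{-|h|^\alpha}$ is proportional to a symmetric stable density, which is positive and of order $|z|^{-1-\alpha}$. Convolving it with $\hat k^2$ and adding $\nu\omega^2\hat k^2$ preserves this order. Hence
\[
c|z|^{-1-\alpha}\le\hat m\le C|z|^{-1-\alpha}.
\]
Define $\rho=\frac12e^{-|\cdot|}+\frac12e^{-|\cdot|}*m$, so that $\hat\rho=(1+\hat m)/|z|^2$. For $h\ge1$, we have $\rho(h)=\frac12e^{-h}(1+\int m(x)e^x\,dx)=0$. Thus the even function $\rho$ vanishes outside $(-1,1)$.

\emph{Cross-covariance.} Let $\psi(y)$ be $-\frac14y|y|$ times a smooth cutoff that equals $1$ near zero and is supported in $(-1,1)$. Its third derivative is minus a Dirac mass at zero plus a smooth compactly supported function. Therefore $\hat\psi$ is bounded, and $iy\hat\psi(y)=y^{-2}+O(|y|^{-3})$ for $|y|\ge1$. For a small constant $c_0$, set
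\[
\theta=c_0\delta^\alpha,\qquad\kappa(h)=\theta\delta^2\psi\Big(\frac{h-\ell}{\delta}\Big),\qquad
S=\begin{pmatrix}\hat\rho&\overline{\hat\kappa}\\ \hat\kappa&\hat\rho\end{pmatrix}.
\]
Then $\hat\kappa=\vartheta\delta^3\hat\psi(\delta\omega)$, and $|\hat\kappa|\le C\theta|z|^{-3}$.

\emph{Positivity.} The entries of \eqref{eq:spec} are
\[
(S_U)_{11}=\hat m,\qquad(S_U)_{21}=\bar z(z\hat\kappa-\vartheta\hat\rho),\qquad(S_U)_{22}=\hat m+\theta^2\hat\rho-2\,\mathrm{Re}(\bar\vartheta z\hat\kappa).
\]
The last entry is $\hat m+O(\theta^2|z|^{-2})$. For all $\omega$, we have $|z\hat\kappa-\vartheta\hat\rho|\le C\theta|z|^{-2}$. For $|\omega|\ge1/\delta$, both $z\hat\kappa$ and $\vartheta\hat\rho$ equal $\vartheta\omega^{-2}+O(\theta\delta^{-1}|\omega|^{-3})$, so their leading terms cancel. Hence
\[
|(S_U)_{21}|\le\frac{C\theta}{|z|}\min\Big(1,\frac1{\delta|z|}\Big)\le C\theta\delta^{-\alpha}|z|^{-1-\alpha}\le Cc_0\,\hat m .
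\]
For $c_0$ small, $\frac12\hat mI\preceq S_U\preceq2\hat mI$. Also $S_U(-\omega)=\overline{S_U(\omega)}$. So a real stationary Gaussian process $U$ with this spectral density exists, and it defines $\mathbb P_\ell$. The model $\mathbb P_0$ is obtained with $\theta=0$ and $S_U=\hat mI$.

\emph{Membership and strength.} The spectral bounds give $\E|U_u-U_0|^2\le Cu^\alpha$ and $\E|X_u-X_0|^2\le Cu$ for $u\le1$, together with bounded Gaussian moments. All covariances of $X$ vanish at lags of modulus at least $2$, so $\beta(u)=0$ for $u\ge2$. The models therefore lie in $\mathcal M(\alpha,K_0)$ for some $K_0$ depending only on $\alpha$. Since $\kappa(\ell)=0$, the strength is $\theta\|\xi\zeta e^{-\rho(0)(\xi^2+\zeta^2)/2}\|=c\delta^\alpha$.

\emph{Indistinguishability.} Under $\mathbb P_0$ and $\mathbb P_\ell$, the series are centered and jointly Gaussian with the same autocovariances. Their cross-covariances differ only on $(\ell-\delta,\ell+\delta)$. This proves part 1.

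In part 2, all recorded values are independent under $\mathbb P_0$. The $M$ intervals lie in one interval of length less than $1$, so each recorded value belongs to at most one pair whose lag falls in them. Under $\mathbb P_{\ell_j}$, the only change is that at most $n$ such pairs acquire correlations $\varrho$ with $|\varrho|\le C\theta\delta^2\le\frac12$.

The likelihood ratios $d\mathbb P_{\ell_j}/d\mathbb P_0$ of the record thus depend on disjoint sets of values, and are independent under $\mathbb P_0$. Each has mean $1$ and second moment $\prod(1-\varrho^2)^{-1}\le\exp(Cn\delta^{4+2\alpha})$. Their average has variance at most $\exp(Cn\delta^{4+2\alpha})/M$. The total variation distance between $\mathbb P_0$ and $M^{-1}\sum_j\mathbb P_{\ell_j}$ is at most half the square root of this variance, which proves part 2.
\end{proof}

The same spectral identity shows that the restriction on instantaneous terms in (A) cannot be dropped.

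\begin{Property}
The direction of a linear instantaneous effect is not identifiable, even from continuous observation.
\end{Property}

\begin{proof}
In \eqref{eq:lin}, take $\ell=0$ and $S_U=|z|^{-2}I$. Consider also the system with no effect of $X^1$ on $X^2$ and with the term $-\theta X^2_t$ in the drift of $X^1$. Its matrix is $A+\theta E$, where $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By \eqref{eq:spec}, it has the same observed law if its Gaussian hidden input has spectral density
\[
(I+\theta EA^{-1})(I+S_U)(I+\theta EA^{-1})^*-I .
\]
Since $A^{-1}=z^{-1}I+O(|z|^{-2})$ and $\mathrm{Re}\,z^{-1}=|z|^{-2}$, this equals $|z|^{-2}(I+O(\theta))$. It is a valid spectral density for small $\theta\ne0$.
\end{proof}

\subsection{The Minimax Rate}

Consider periodic sampling restricted to $[0,T]$, with all periods at least $1$. Call $\varepsilon$ \emph{attainable} if some procedure does the following with probability at least $0.9$ under every model in $\mathcal M(\alpha,K)$: it reports only true edges, and it reports every edge that has a $\frac12$-isolated direct lag of strength at least $\varepsilon$. Let $\varepsilon^*(T)$ be the infimum of the attainable values.

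\begin{Theorem}\label{th:minimax}
Let $K\ge K_0$.
\begin{enumerate}
\item For almost every $(\Delta_1,\dots,\Delta_d)\in[1,\infty)^d$ and all sufficiently large $T$,
\[
c\Big(\frac{\Lambda\log T}{T}\Big)^{\frac{\alpha}{2\alpha+5}}\le\varepsilon^*(T)\le C\Big(\frac{\Lambda\log T}{T}\Big)^{\frac{\alpha}{2\alpha+5}},\qquad\Lambda=\max_{p\ne q}\Delta_p\Delta_q .
\]
\item Let $d=2$ and $\Delta_1\mathbb Z+\Delta_2\mathbb Z=g\mathbb Z$ with $g\le\frac1{20}$. Then $\varepsilon^*(T)\ge cg^\alpha$ for all $T$, and $\varepsilon^*(T)\le Cg^\alpha$ for all sufficiently large $T$.
\end{enumerate}
Algorithm~\ref{algo} attains both upper bounds. The constants $c,C$ do not depend on $d$ or on the schedules, although the meaning of ``sufficiently large'' does.
\end{Theorem}

\begin{proof}
For almost every real $x$, the first $N$ multiples of $x$ modulo $1$ have discrepancy $O(N^{-1+\epsilon})$ for every $\epsilon>0$ \cite[Chapter 2, Section 3]{KN}. Apply this to the ratios of the periods. Uniformly over intervals $I\subset[0,\gamma+1]$ with $|I|<1$, the number of recorded lags from $p$ to $q$ in $I$ is
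\[
T|I|/(\Delta_p\Delta_q)+O(T^{1/2}).
\]
Let $\delta=(\Lambda\log T/T)^{1/(2\alpha+5)}$. For large $T$, Theorem~\ref{th:upper} applies with $\eta=0.1$ and $n=\lfloor T\delta/(2\Lambda)\rfloor$. Then $L\le2\log T$ and $\lambda\le C\delta^\alpha$, which gives the upper bound.

For the lower bound, label the series so that $\Lambda=\Delta_1\Delta_2$, and apply Theorem~\ref{th:lower} with $\delta'=c'\delta$. For large $T$, we may take $M=\lfloor1/(4\delta')\rfloor\ge T^{1/8}$ and $n\le3T\delta'/\Lambda$. If $c'$ is small enough, then $Cn(\delta')^{4+2\alpha}\le\frac1{16}\log T$. The lower bound on the sum of the two error probabilities then tends to $1$, so $c(\delta')^\alpha$ is not attainable.

In part 2, the recorded lags lie in a translate of $g\mathbb Z$, and each value of this translate occurs a number of times that tends to infinity with $T$. Theorem~\ref{th:upper} with $\delta=g$ gives the upper bound. Part 1 of Theorem~\ref{th:lower}, with $\delta=g/2$ and $\ell$ midway between two consecutive values, gives the lower bound.
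\end{proof}

\section{Discussion and Conclusions}\label{sec:concl}

For delayed diffusions with monotone or additive effects, different sampling rates are a source of information about the summary causal graph. When two periods are commensurate, a hidden cause can conceal a weak edge from a record of any length. When they are incommensurate, pairs of series reveal the lagged direct effects despite cycles and spurious correlations. For almost all periods, slow sampling enters the asymptotic detection rate only through the product of two periods.

The results have several limits. Each observed series must have its own Brownian noise, and timestamps must be exact. Edges are effects with point delays: an influence spread over a continuum of lags behaves like a hidden mediator. Outside (M), (A) and (S), a jump at a positive lag still certifies an edge, but an effect whose sign is modulated by hidden causes may average out and be missed. The finite-sample guarantees concern positive lags and pairwise strength, and the threshold depends on $\alpha$ and $K$. The rate is slow, with exponent $1/7$ when $\alpha=1$. Theorem~\ref{th:minimax} shows that improving it requires stronger assumptions or a different sampling design. We have not evaluated the algorithm on data.

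\begin{thebibliography}{99}
\bibitem{And} B.~D.~O. Anderson, M. Deistler, E. Felsenstein, B. Funovits, L. Koelbl, M. Zamani. Multivariate AR systems and mixed frequency data: g-identifiability and estimation. \emph{Econometric Theory}, 2016.
\bibitem{ADG} C.~K. Assaad, E. Devijver, E. Gaussier. Entropy-based discovery of summary causal graphs in time series. arXiv, 2021; \emph{Entropy}, 2022.
\bibitem{CT} E.~S.~C. Ching, H.~C. Tam. Reconstructing links in directed networks from noisy dynamics. arXiv:1604.02224.
\bibitem{EH} D. Entner, P.~O. Hoyer. On causal discovery from time series data using FCI. \emph{PGM}, 2010.
\bibitem{Gei} P. Geiger, K. Zhang, M. Gong, D. Janzing, B. Sch\"olkopf. Causal inference by identification of vector autoregressive processes with hidden components. \emph{ICML}, 2015.
\bibitem{GR} A. Gerhardus, J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. \emph{NeurIPS}, 2020.
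\bibitem{Gong} M. Gong, K. Zhang, B. Sch\"olkopf, D. Tao, P. Geiger. Discovering temporal causal relations from subsampled data. \emph{ICML}, 2015.
\bibitem{KN} L. Kuipers, H. Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.
\bibitem{Liu} M. Liu, X. Sun, L. Hu, Y. Wang. Causal discovery from subsampled time series with proxy variables. \emph{NeurIPS}, 2023. arXiv:2305.05276.
\bibitem{Man} G. Manten, C. Casolo, E. Ferrucci, S.~W. Mogensen, C. Salvi, N. Kilbertus. Signature kernel conditional independence tests in causal discovery for stochastic processes. \emph{ICLR}, 2025. arXiv:2402.18477.
\bibitem{MH} S.~W. Mogensen, N.~R. Hansen. Markov equivalence of marginalized local independence graphs. \emph{Annals of Statistics}, 2020.
\bibitem{Nua} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
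\bibitem{Rei} N.-D. Reiter. $P$-stationary structural equation modeling: causal effect identification under temporally incomplete observations. arXiv:2611.02252, 2026.
\bibitem{SS} H.~S. Shapiro, R.~A. Silverman. Alias-free sampling of random noise. \emph{Journal of the SIAM}, 1960.
\bibitem{Tank} A. Tank, E.~B. Fox, A. Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. \emph{Biometrika}, 2019. arXiv:1704.02519.
\bibitem{Tyl} M. Tyloo, R. Delabays, P. Jacquod. Reconstructing network structures from partial measurements. arXiv:2007.16136.
\bibitem{VP} P.~P. Vaidyanathan, P. Pal. Sparse sensing with co-prime samplers and arrays. \emph{IEEE Transactions on Signal Processing}, 2011.
\bibitem{Yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 1994.
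\bibitem{Zha} Z. Zhang, Y. Chen, Y. Mi, G. Hu. Reconstruction of dynamic networks with time-delayed interactions in the presence of fast-varying noises. \emph{Physical Review E}, 2019.
\end{thebibliography}

\end{document}
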